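# On the Number of Tuning Parameters Needed for Model Selection Consistency When $p\gg n$

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Elastic Net has one more tuning parameter than the Lasso, and occasionally this lets it select the true model when the Lasso cannot. We determine how much tuning can achieve for convex regularization in general. Consider a standard Gaussian design with $p$ predictors, $q$ of them relevant. If an oracle chooses $D\ll q$ parameters multiplying arbitrary convex penalties, the best possible sample size threshold is $2q\log(p/D)$. If the oracle chooses among $e^d$ convex programs, with arbitrary differentiable losses and arbitrary penalties, it is
$$2q\log\frac{p}{1+\min(d,q)}-2d .$$
Under mild scaling conditions both thresholds have sharp leading constants, and both are attained by a Lasso with blockwise penalty levels. Thus, when $q$ is a power of $p$, saving a fixed fraction of the Lasso's sample size takes polynomially many tuning parameters. The lower bounds come from an exponential inequality that holds for every design. It shows that a choice among $e^d$ programs excuses only $O(1+d)$ violations of an irrepresentable-type condition.

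**Key words and phrases:** Convex regularization; Elastic Net; Irrepresentable Condition; Lasso; Model selection consistency; Tuning parameters.

## 1. Introduction

Convex regularization is a standard way to select variables when predictors outnumber observations. The Lasso (Tibshirani (1996)) finds the true model essentially only under the Irrepresentable Condition (Zhao and Yu (2006)). A common response is to enlarge the penalty and tune the new parameters on the data. The Elastic Net (Zou and Hastie (2005)) is the simplest instance.

Jia and Yu (2010) showed that the second parameter of the Elastic Net can repair a failure of the Lasso, and gave a criterion for this when there is one irrelevant predictor. For several irrelevant predictors they gave a necessary condition. In their simulations with random coefficients, it never held once the Irrepresentable Condition had failed. Is this because the ridge penalty is the wrong one to add, or because two parameters are too few? How many would be enough? We answer these questions for all convex penalties at once.

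Let
$$Y=X\beta+\epsilon,\qquad X\in\mathbb R^{n\times p},\qquad \epsilon\sim N(0,\sigma^2I). \tag{1.1}$$
The first $q\ge1$ entries of $\beta$ are non-zero and the others vanish. Subscripts $(1)$ and $(2)$ denote these two groups, and $X_j$ is the $j$th column of $X$. Put $s=\operatorname{sign}(\beta_{(1)})$, $\beta_{\min}=\min_{i\le q}|\beta_i|$, and $C_{kl}=X_{(k)}^TX_{(l)}/n$. The Irrepresentable Condition (IC) asks that $\|C_{21}C_{11}^{-1}s\|_\infty$ stay below one by a fixed margin. We call $X$ *Gaussian* if its entries are independent $N(0,1)$ variables, independent of $\epsilon$.

We study minimizers of
$$\ell(Xb)+R_\pi(b), \tag{1.2}$$
with a convex loss $\ell$ and a convex penalty $R$. An arbitrary penalty could simply favor the first $q$ coordinates, so the predictors are presented to it in random order. That is, $\pi$ is a uniform random permutation, independent of the data, and $R_\pi(b)$ is $R$ evaluated at the vector having $b_j$ in position $\pi(j)$. This amounts to placing the true support at random. For the Lasso and the Elastic Net it changes nothing.

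Our main result is that a choice among $e^d$ programs of the form (1.2) can select the true model, to leading order, exactly when
$$n+2d>2q\log\frac p{1+\min(d,q)} . \tag{1.3}$$
The necessity of (1.3) holds for every tuning rule and every noise level, including $\sigma=0$.

The closest earlier result is the threshold $2q\log(p-q)$ of Wainwright (2009) for the Lasso. Su, Bogdan, and Candès (2017) show that false discoveries occur along the whole Lasso path, and Ke and Wang (2022) compare the selection errors of several optimally tuned methods. Lee, Sun, and Taylor (2015) and Vaiter, Peyré, and Fadili (2018) extend IC to a given structured penalty. Grasmair, Klock, and Naumova (2017) compute the supports produced by a two-parameter method. Limits on whole classes of convex penalties are known for estimation error (Celentano and Montanari (2022)) and for noiseless recovery by combinations of norms (Oymak et al. (2015); Kliesch, Szarek, and Jung (2019)). None of these works determines how the sample size for selection depends on the amount of tuning.

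Section 2 gives the thresholds for Gaussian designs. Section 3 treats arbitrary designs and makes the comparison with the Lasso and the Elastic Net. Examples follow in Section 4 and concluding remarks in Section 5. The main proofs are in the Appendix.

## 2. Model Selection Consistency

**Definition 1.** A *program* consists of a differentiable convex function $\ell:\mathbb R^n\to\mathbb R$ and a proper, closed, convex function $R:\mathbb R^p\to(-\infty,\infty]$. The *residual* of $b$ is $r=-\nabla\ell(Xb)$. A *solution* is a minimizer of (1.2) with $r\neq0$.

For the squared loss $\ell(f)=\frac12\|Y-f\|_2^2$, the residual is $Y-Xb$. The requirement $r\ne0$ excludes interpolation. It holds almost surely for the squared loss if $\sigma>0$ and fewer than $n$ variables are selected. It also holds for every non-zero minimizer if $R$ is minimized only at the origin.

**Definition 2.** A *list with budget $d\ge0$* is a collection of at most $e^d$ programs. It may depend on $Y$, $X_{(1)}$, $\beta$, $\sigma$, and independent randomization, but not on $X_{(2)}$ or $\pi$. *Property $\mathcal R_k$* holds if some program in the list has a solution that selects all $q$ relevant predictors and at most $k$ irrelevant ones.

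The list is the range of a tuning rule. The rule itself may use all the data, and even the true support. If the tuned estimator is sign consistent, then $P(\mathcal R_0)\to1$.

Call $b$ *$\alpha$-optimal* for the order $\pi$ if $R_\pi(b)<\infty$ and
$$R_\pi(\theta)\ge R_\pi(b)+r^TX(\theta-b)-\alpha\qquad\text{for all }\theta\in\mathbb R^p. \tag{2.1}$$
By the Karush–Kuhn–Tucker (KKT) conditions, minimizers are $0$-optimal. The next lemma applies the monotonicity of subdifferentials (Rockafellar (1970)) to two orders of the same predictors.

**Lemma 1.** *Let $H$ and $J$ be disjoint sets of predictors, and let $\pi,\pi'$ agree outside $H\cup J$. Suppose that for each $i\in H$ there are $j(i),j'(i)\in J$ with $\pi(j(i))=\pi'(i)$ and $\pi'(j'(i))=\pi(i)$. Let $b,b'$ vanish on $J$ and be $\alpha$-optimal for $\pi,\pi'$, with residuals $r,r'$. Then*
$$\sum_{i\in H}\Big[b_i'(X_{j(i)}-X_i)^Tr+b_i(X_{j'(i)}-X_i)^Tr'\Big]\le2\alpha . \tag{2.2}$$
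*If $H$ is empty, then $r=r'$ when $\alpha=0$, and $\|r-r'\|_2^2\le2\alpha$ for the squared loss.*

To see the use of (2.2), suppose a program keeps some relevant predictors while discarding irrelevant ones that are more correlated with its residual. It cannot also do so after the two kinds trade positions. The program must therefore have guessed where the relevant predictors are. Applied to many predictors simultaneously, this gives a probability small enough to survive a union bound over exponentially many programs.

From now on limits are taken as $p\to\infty$, unless stated otherwise, and $c,\delta\in(0,1)$ are fixed.

**Theorem 1.** *Let $X$ be Gaussian and $q\le p/2$. Put $u=1+k+\min(d,q)$ and assume $u\le p^{1-c}$.*

*(a) If $n+2d\le(2-\delta)\,q\log(p/u)$, then $P(\mathcal R_k)\to0$ for every list with budget $d$, whatever $\beta$ and $\sigma$ are.*

*(b) Let $k=0$. Suppose that $n+2d\ge(2+\delta)\,q\log(p/u)$, that $n\ge\delta q\log p$, and that $n\beta_{\min}^2/(\sigma^2\log p)\to\infty$. Then there is a non-random list of weighted Lassos, with budget $d$, such that with probability tending to one some member has a unique minimizer with the signs of $\beta$.*

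A proof is given in the Appendix. Part (a) does not use the linear model. It needs only that $X_{(2)}$ is independent of $(X_{(1)},Y)$, so it also covers, for example, logistic regression.

We next let the tuning parameters range over a continuum. Consider
$$\tfrac12\|Y-Xb\|_2^2+\sum_{l=1}^D\lambda_l\,(R_l)_\pi(b),\qquad \lambda_l\in\{0\}\cup[e^{-p},e^p], \tag{2.3}$$
where $R_1,\dots,R_D:\mathbb R^p\to[0,\infty)$ are any fixed convex functions vanishing at the origin. The Elastic Net has $D=2$.

**Theorem 2.** *Let $X$ be Gaussian, $q\le p/2$, and $\|\beta\|_2^2+\sigma^2\le p^{2A}$ for a fixed $A\ge1$. There is $c_0=c_0(A,c,\delta)>0$ with the following property. If $1\le D\le\min(c_0q,\,p^{1-c})$ and*
$$n\le(2-\delta)\,q\log(p/D),$$
*then, with probability tending to one, no choice of $\lambda_1,\dots,\lambda_D$ gives a minimizer of (2.3) with*
$$b_{(2)}=0,\qquad \min_{i\le q}|b_i|>p^{-A},\qquad \|Y-Xb\|_2>p^{-A}.$$

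Since $A$ is arbitrary, the last two requirements only ask that selected coefficients and the residual can be told from zero at polynomial precision.

One construction shows that both lower bounds are sharp. Divide the $p$ positions into $D$ fixed cells of size at most $w=\lceil p/D\rceil$. The *block Lasso* with weights $\omega=(\omega_1,\dots,\omega_D)$ uses the squared loss and
$$R(b)=\lambda\sum_{l=1}^D\omega_l\sum_{j\in\text{cell }l}|b_j| . \tag{2.4}$$
An infinite weight forces a cell to vanish. Boulesteix et al. (2017) use such penalties for blocks of different data types. Here the cells carry no prior information.

**Proposition 1.** *Let $X$ be Gaussian, $w\ge p^c$, and $K=2/\sqrt c$. Suppose that*
$$n\ge(2+\delta)\,q\log w,\qquad \frac{\lambda^2}{\sigma^2n\log p}\to\infty,\qquad\frac{\lambda}{n\beta_{\min}}\to0 .$$
*Then for every order $\pi$, with probability tending to one, some $\omega\in\{1,K\}^D$ gives a unique minimizer with the signs of $\beta$. This remains true if the cells without relevant predictors receive infinite weight. When $D=1$, one can take $\omega=1$.*

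Thus $2q\log(p/D)$ is the threshold for $D$ parameters in the range of Theorem 2.

No oracle is needed in Proposition 1 if $q$ is known and $\beta_{\min}/\sigma\to\infty$. Among the fitted models of size $q$, take the one with the least residual sum of squares after refitting. For the true model this sum is at most $2n\sigma^2$ with probability tending to one. For any other model of size $q$ it stochastically dominates $\beta_{\min}^2\chi^2_{n-q}$. Since $P(\chi^2_\nu\le x\nu)\le(ex)^{\nu/2}$, the chance that any other model wins is at most $p^q(4e\sigma^2/\beta_{\min}^2)^{n/4}+o(1)\to0$.

## 3. Comparison with the Lasso and the Elastic Net

In this section $X$ and $Y$ are fixed and arbitrary, and only $\pi$ is random. The list may depend on anything except $\pi$. For a solution with the signs of $\beta$, and for $i\le q$, let
$$V_i=\#\{j>q:\ s_iX_j^Tr>s_iX_i^Tr\}.$$
This counts the irrelevant predictors that outrank the $i$th relevant one.

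For the Lasso and the Elastic Net, the KKT conditions force every $V_i$ to be zero. IC and the Elastic Irrepresentable Condition of Jia and Yu (2010) guarantee this for the respective noiseless residuals. A general list need not make $V_i$ zero, but its budget limits how large $V_i$ can be.

**Theorem 3.** *Let $0<\eta\le1$, $m>0$, and let $h$ be an integer with $1\le h\le\lceil\eta q\rceil$. For any $X$, $Y$, and list with budget $d$, the probability that some program has a solution with the signs of $\beta$, and with $V_i\ge m$ for at least $\eta q$ indices $i$, is at most*
$$e^d\Big(\frac{eh}{\eta m}\Big)^h .$$

A proof is given in the Appendix. For $x>0$ with $d+x\le\eta q$, take $h=\lceil d+x\rceil$ and $m=8h/\eta$. With probability at least $1-e^{-x}$, every successful program in the list then satisfies
$$V_i<8\lceil d+x\rceil/\eta\quad\text{for all but fewer than }\eta q\text{ relevant predictors}. \tag{3.1}$$
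This necessary condition applies to every convex penalty and every design. In the other direction, any $m$ offending predictors can be deleted using a budget of $m\log p$.

One parameter can sometimes remove several violations of IC by changing the residual. The Elastic Net does so through coefficients of mixed sign in $C_{21}C_{11}^{-1}\operatorname{diag}(s)$. When these coefficients are non-negative and spread out, the budget must grow with the number of violations.

**Corollary 1.** *Let $C_{11}$ be invertible, $\beta_{(1)}>0$, and $0<\gamma<\Gamma$. Let $\Pi$ be the projection onto the column space of $X_{(1)}$. Suppose that for $m$ irrelevant predictors $j$, the corresponding row $a_j$ of $C_{21}C_{11}^{-1}$ has entries in $[0,\Gamma/q]$ with sum at least $1+\gamma$, and $X_j^T(I-\Pi)Y>0$. Consider a list with budget $d$ that uses the squared loss and penalties depending only on $|b_1|,\dots,|b_p|$. The probability that some program has a solution with the signs of $\beta$ is at most*
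$$\exp\{d+1-\gamma\min(m,q)/(8\Gamma)\}.$$

*Proof.* For such a solution put $g=X_{(1)}^Tr$. Applying (2.1) to the vector obtained by changing the sign of $b_i$ gives $g_i\ge0$. Let $\eta=\gamma/\Gamma$, and let $t$ be the $\lceil\eta q\rceil$th smallest entry of $g$. Fewer than $\eta q$ entries lie below $t$. Hence each of the $m$ predictors satisfies
$$X_j^Tr=a_j^Tg+X_j^T(I-\Pi)Y>(1+\gamma-\Gamma\eta)\,t=t .$$
So $V_i\ge m$ for at least $\eta q$ indices. Apply Theorem 3 with $h=\lfloor\eta\min(m,q)/8\rfloor$. If $h=0$ the claim is trivial. □

## 4. Examples

**Example 1.** Let $X$ be Gaussian, $q=\lfloor p^a\rfloor$ with $0<a<1$, and $n=\lfloor2\nu q\log p\rfloor$. Take $\sigma=1$ and non-zero coefficients equal to $\pm1$. Theorem 1 gives the size of the smallest list that contains a sign consistent choice.

| Sample size | Number of convex programs |
|---|---|
| $\nu>1$ | $1$ |
| $1-a<\nu<1$ | $\exp\{p^{1-\nu+o(1)}\}$ |
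| $0<\nu<1-a$ | $\exp\{(1-a-\nu+o(1))\,q\log p\}$ |

In the middle range, Theorem 2 and Proposition 1 show that $p^{1-\nu+o(1)}$ real parameters are necessary and sufficient. No bounded or polylogarithmic number of added penalties moves the Lasso's threshold. The adaptive Lasso (Zou (2006)) escapes this conclusion because it estimates $p$ weights.

In the last range the list has about $\binom pq e^{-n/2}$ members, on a logarithmic scale. Compared with listing all models, convex optimization saves half a nat per observation, however small the noise. The same ceiling of one half appears in Joseph and Barron (2012), for an iterative decoder with equal coefficients. They exceed it by using unequal coefficients. For convex selection, no choice of coefficients does so.

**Example 2.** Keep the setting of Example 1. Suppose we fit polynomially many programs, varying the loss and the penalty and drawing random observation or penalty weights. Then $d=O(\log p)$. If $\nu<1$, Theorem 1(a) shows that, with probability tending to one, every solution containing all the relevant predictors also contains at least $p^{1-\nu-o(1)}$ irrelevant ones.

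**Example 3.** Let $X_1,\dots,X_q$ and $e_{q+1},\dots,e_p$ be independent $N(0,I)$ vectors, with $\beta_{(1)}>0$ and $\sigma>0$. Put $X_j=(2/q)\sum_{i\le q}X_i+e_j$ for $m_0$ irrelevant predictors, and $X_j=e_j$ for the others. Fix $p$ and $q$, and let $n\to\infty$.

With probability tending to one, Corollary 1 applies with $\gamma=1/2$, $\Gamma=3$, and $m\sim\text{Binomial}(m_0,1/2)$. For large $m_0$ and $q$, a budget of order $\min(m_0,q)$ is therefore necessary, however many observations there are. A budget of $\min(m_0,q)\log p$ is sufficient. List the Lassos with $m_0$ positions deleted, or those with only $q$ positions retained. One of them keeps the true model and satisfies IC.

## 5. Conclusion

On Gaussian designs, what convex regularization can gain over the Lasso is governed by the amount of tuning. With $D\ll q$ parameters the best threshold is $2q\log(p/D)$, and no choice of penalties improves on blockwise $\ell_1$ weights. For arbitrary designs, (3.1) limits the number of violations that tuning can excuse. These results extend the observation of Jia and Yu (2010), that the Elastic Net rarely rescues the Lasso, to all convex families with few parameters.

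The sharp constants are proved for standard Gaussian designs only. We have not treated non-differentiable losses or methods that intersect the supports of several fits. We also do not know whether the precision requirement in Theorem 2 can be removed. Theorem 1 has no such requirement.

## Appendix: Proofs

Write $\bar\Phi$ for the standard normal upper tail. We use three standard facts.

* For an $n\times q$ Gaussian matrix, with probability at least $1-2e^{-t^2/2}$, the largest singular value is at most $\sqrt n+\sqrt q+t$ and, if $q\le n$, the smallest is at least $\sqrt n-\sqrt q-t$ (Davidson and Szarek (2001)).
* A binomial variable with mean $2m$ is below $m$ with probability at most $e^{-m/4}$.
* For $T\ge0$, $\bar\Phi(T+1)\ge\exp(-T^2/2-2T-3)$.

Also, for integers $1\le h\le t\le q$,
$$\binom th\Big/\binom qh\ge\frac{(t/h)^h}{(eq/h)^h}=\Big(\frac t{eq}\Big)^h. \tag{1}$$

**Proof of Lemma 1.** Form $\theta$ from $b'$ by moving the entry $b_i'$ to index $j(i)$, for each $i\in H$. Then
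$$R_\pi(\theta)=R_{\pi'}(b'),\qquad X\theta=Xb'+\sum_{i\in H}b_i'(X_{j(i)}-X_i).$$
Insert $\theta$ in (2.1). Repeat with the roles of $b$ and $b'$ exchanged, and add the two inequalities. If $\Sigma$ denotes the left side of (2.2), this gives
$$\Sigma+(r-r')^T(Xb'-Xb)\le2\alpha .$$
The second term is non-negative because $\ell$ is convex, which proves (2.2).

Let $H$ be empty. For the squared loss the second term is $\|r-r'\|_2^2$. For a general loss and $\alpha=0$, it vanishes, so the tangent inequality for $\ell$ at $Xb$ is an equality at $Xb'$. Then $Xb'$ minimizes $f\mapsto\ell(f)+r^Tf$, and hence $r'=r$. □

The next two lemmas treat exact and approximate minimizers together. They involve a number $\kappa\ge0$, in one of two settings.

* *Exact setting:* $\kappa=\alpha=0$, and the loss is arbitrary.
* *Approximate setting:* $\kappa>0$, the loss is squared, all columns have norm at most $B$ for a given $B\ge1$, and $\alpha=\kappa^2/(128B^2)$.

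In either setting, take two $\alpha$-optimal vectors that vanish on $J$, for orders that agree outside $J$. By Lemma 1 their residuals satisfy
$$|(X_j-X_i)^T(r-r')|\le\kappa/4\qquad\text{for all }i,j. \tag{2}$$
The bound on $r-r'$ does not involve the columns in $J$. So (2) also holds if the two vectors belong to designs that differ only in those columns.

**Lemma 2.** *Fix $X$, $Y$, and a program. Fix disjoint sets $H,J$ with $|H|=h\ge1$, and signs $z_i$ and numbers $m_i>0$ for $i\in H$. Let $E$ be the event that there is an $\alpha$-optimal $b$, vanishing on $J$, such that for every $i\in H$,*
$$z_ib_i>\kappa,\qquad\#\{j\in J:\ z_i(X_j-X_i)^Tr>3\kappa/4\}\ge m_i . \tag{3}$$
*Then $P(E)\le\prod_{i\in H}(h/m_i)$.*

*Proof.* Condition on $\pi$ outside $H\cup J$, and assume that $E$ is still possible. Let $a$ be the restriction of $\pi$ to $H$, and put $\mu_i=\lfloor m_i/h\rfloor$.

For each value of $a$ compatible with $E$, fix one order and one vector witnessing $E$. Choose disjoint sets $U_i(a)$ of size $\mu_i$ inside the sets counted in (3). This can be done greedily in increasing order of $m_i$, since the earlier choices remove at most $(h-1)\mu_i$ elements. For other values of $a$, choose arbitrary disjoint subsets of $J$ with the same sizes. By (2), every witness for every order in $E$ with restriction $a$ satisfies
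$$z_i(X_j-X_i)^Tr>\kappa/2\qquad\text{for all }i\in H,\ j\in U_i(a). \tag{4}$$

Let $W_i=\pi(\{i\}\cup U_i(a))$ and $W=(W_i)_{i\in H}$. Given $a$, the restriction of $\pi$ to $J$ is a uniform bijection onto the remaining positions. Hence $(a,W)$ is uniform over all pairs in which the $W_i$ are disjoint sets of available positions, $|W_i|=\mu_i+1$, and $a(i)\in W_i$. In particular, given $W$, the vector $a$ is uniform on $\prod_iW_i$.

For each $W$, at most one value of $a$ is compatible with $E$. Otherwise there are $\pi,\pi'\in E$ with the same $W$ and with restrictions $a\ne a'$. If $a(i)\ne a'(i)$, then $a'(i)=\pi(j(i))$ for some $j(i)\in U_i(a)$. Likewise $a(i)=\pi'(j'(i))$ for some $j'(i)\in U_i(a')$. Apply Lemma 1 to the non-empty set of these indices $i$. By (3) and (4), each product in (2.2) is strictly larger than $\kappa^2/2\ge\alpha$. There are at least two products, which contradicts (2.2).

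Therefore $P(E\mid W)\le\prod_i(\mu_i+1)^{-1}\le\prod_i(h/m_i)$. □

**Lemma 3.** *Fix $X_{(1)}$, $Y$, and a program, and let $X_{(2)}$ be Gaussian. Let $H$ be a set of $h\ge1$ relevant predictors and $J$ a non-empty set of irrelevant ones. Fix signs $z_i$ and numbers $T_i\ge0$, and put $m_i=|J|\,\bar\Phi(T_i+1)/2$. Let $F$ be the event that there is an $\alpha$-optimal $b$, vanishing on $J$, with $\|r\|_2>\kappa$ and*
$$z_ib_i>\kappa,\qquad|X_i^Tr|\le T_i\|r\|_2\qquad(i\in H).$$
*In the approximate setting, the bound on the column norms is included in $F$. Then*
$$P(F)\le\prod_{i\in H}\frac h{m_i}+\sum_{i\in H}e^{-m_i/4}. \tag{5}$$

*Proof.* By Lemma 2, applied conditionally on $X$, it suffices to bound $P(F\setminus E)$ by the sum in (5). Condition on $\pi$ and on all columns outside $J$. If $F$ holds for some value of the columns in $J$, fix one such value and one witnessing residual $r_*$. This is now a fixed non-zero vector.

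The number of $j\in J$ with $z_iX_j^Tr_*>(T_i+1)\|r_*\|_2$ is binomial with mean $2m_i$. Outside an event of probability at most $\sum_ie^{-m_i/4}$, it is at least $m_i$ for every $i\in H$. Each such $j$ satisfies $z_i(X_j-X_i)^Tr_*>\kappa$. If $F$ occurs with residual $r$, then (2) gives $z_i(X_j-X_i)^Tr>3\kappa/4$. So $E$ occurs. □

**Proof of Theorem 1(a).** We use the exact setting. Put $L=\log(p/u)\ge c\log p$ and $N=p-q$. Let $\Lambda$ be the squared operator norm of $X_{(1)}$. Since $n\le2qL$, the singular value bound with $t=L^{1/4}$ gives $\Lambda\le n+o(qL)$ with probability tending to one. We may therefore condition on $X_{(1)}$, $Y$, and the list, and assume
$$\Lambda+2d\le(2-\delta/2)\,qL .$$
For any solution, the numbers $t_i=|X_i^Tr|/\|r\|_2$ satisfy
$$\sum_{i\le q}t_i^2\le\Lambda . \tag{6}$$

Put $\eta=\delta/8$. Let $h=\lceil\eta\max(1,d)\rceil$ if $d\le q$, and $h=q$ otherwise. In both cases $h+k\le u$. Let $J$ be an independent, uniformly chosen set of
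$$M=\Big\lfloor\frac{hN}{2(h+k)}\Big\rfloor$$
irrelevant predictors. For large $p$ we have $M\ge he^L/5$ and $k\le N/4$. Hence $J$ avoids any given set of at most $k$ predictors with probability at least
$$(1-2k/N)^M\ge e^{-4kM/N}\ge e^{-2h}. \tag{7}$$
Moreover, uniformly over $T_i^2\le(2-\delta/4)L$, the numbers $m_i$ of Lemma 3 satisfy, for large $p$,
$$m_i/h\ge\exp\{L-T_i^2/2-o(L)\}\ge e^{\delta L/16}. \tag{8}$$
Fix one program, and let $\mathcal A$ be the event that it has a solution as in $\mathcal R_k$.

*1. The case $d\le q$.* Put $T^2=(2-\delta/4)L$. By (6), at least $\eta q$ indices have $t_i\le T$. Let $H$ be an independent uniform subset of $\{1,\dots,q\}$ of size $h\le\lceil\eta q\rceil$.

On $\mathcal A$, by (1) and (7), the pair $(H,J)$ has conditional probability at least $(\eta/e)^he^{-2h}$ of making $F$ occur, with all $T_i=T$ and some choice of signs. Write $\rho$ for the common value of $m_i/h$. It tends to infinity by (8), so for large $p$ the right side of (5) is at most $2\rho^{-h}$. Summing over the $2^h$ signs gives
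$$P(\mathcal A)\le2(C_1/\rho)^h,\qquad C_1=2e^3/\eta . \tag{9}$$
Since $d\le h/\eta$, we obtain $P(\mathcal R_k)\le2(C_1e^{1/\eta}/\rho)^h\to0$.

*2. The case $d>q$.* Given a solution as in $\mathcal A$, define
$$T_i=\lceil t_i\rceil,\qquad z_i=\operatorname{sign}(b_i),\qquad H=\{i\le q:\ T_i^2\le(2-\delta/4)L\}.$$
By (6), $\sum_iT_i^2\le(\sqrt\Lambda+\sqrt q)^2=\Lambda+o(qL)$. For $i\notin H$ we have $L-T_i^2/2\le\delta L/8$. Thus, for large $p$,
$$\sum_{i\in H}(L-T_i^2/2)\ge qL-\frac\Lambda2-\frac{\delta qL}8-o(qL)\ge d+\frac{\delta qL}{10}. \tag{10}$$

There are at most $(2\sqrt{2L}+3)^q=e^{o(qL)}$ choices of $H$ and $(T_i,z_i)_{i\in H}$. Apply Lemma 3 to each choice that satisfies (10). Using $|H|\le q=h$, (7), and (8), we get
$$P(\mathcal A)\le e^{o(qL)}\Big[e^{-d-\delta qL/10}+q\exp\big(-qe^{\delta L/16}/4\big)\Big].$$
Multiply by $e^d$. Since $d\le qL$, the result tends to zero. □

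**Proof of Proposition 1.** We use the primal–dual construction of Wainwright (2009). All bounds below hold with probability tending to one, and $C$ denotes an absolute constant.

Let $G=X_{(1)}^TX_{(1)}$, and let $\Pi$ be the projection onto the column space of $X_{(1)}$. Since $n\ge2cq\log p$, the singular value bound with $t=(\log p)^{1/4}$ gives
$$\|nG^{-1}-I\|\le\zeta:=3(\sqrt q+t)/\sqrt n\to0 .$$

*1. Choice of weights.* Put $r_0=(I-\Pi)\epsilon+\lambda X_{(1)}G^{-1}s$. Then
$$\|r_0\|_2^2\le2n\sigma^2+(1+\zeta)\frac{\lambda^2q}n\le\frac{(1+o(1))\lambda^2}{(2+\delta)\log w}. \tag{11}$$
The variables $\xi_j=X_j^Tr_0/\|r_0\|_2$, $j>q$, are independent standard normals, independent of $(X_{(1)},\epsilon)$. Call a cell *bad* if it contains an irrelevant predictor with $\xi_j^2>(2+\delta/2)\log w$. Give weight $K$ to the bad cells and weight $1$ to the others.

Each cell is bad with probability at most $2w^{-\delta/4}$. In particular, $\omega=1$ when $D=1$. By Markov's inequality, at most $qw^{-\delta/8}$ relevant predictors lie in bad cells.

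For $i\le q$, let $v_i$ be $s_i$ times the weight of predictor $i$. The vector $v$ is independent of $(X_{(1)},\epsilon)$. Define
$$b_{(1)}=\beta_{(1)}+G^{-1}(X_{(1)}^T\epsilon-\lambda v),\qquad b_{(2)}=0 .$$
Its residual is $r=r_0+\Delta$, where $\Delta=\lambda X_{(1)}G^{-1}(v-s)$. It satisfies $X_{(1)}^Tr=\lambda v$.

*2. The irrelevant predictors.* We have $\|\Delta\|_2^2\le\lambda^2K^2w^{-\delta/8}$ and $\max_j|\xi_j|\le2\sqrt{\log p}$. Given $X_{(1)}$, $\epsilon$, and all the $\xi_j$, the variable $X_j^T\Delta$ is normal. Its mean is at most $|\xi_j|\,\|\Delta\|_2$ in absolute value, and its variance is at most $\|\Delta\|_2^2$. Hence
$$\max_{j>q}|X_j^T\Delta|\le4\sqrt{\log p}\,\|\Delta\|_2=o(\lambda).$$
By (11), $|X_j^Tr|<\lambda$ for irrelevant predictors outside the bad cells. Inside them, $|X_j^Tr|\le(\sqrt{2/c}+o(1))\lambda<K\lambda$.

*3. The signs.* Conditionally on $X_{(1)}$, a Gaussian tail bound gives
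$$\|G^{-1}X_{(1)}^T\epsilon\|_\infty\le C\sigma\sqrt{\log p/n}=o(\lambda/n).$$
Next condition on $v$, and write $(nG^{-1}-I)v=\tau v+y$ with $y\perp v$. Then $|\tau|\le\zeta$ and $\|y\|_2\le\zeta K\sqrt q$. The law of $y$ is invariant under orthogonal maps fixing $v$, so its direction is uniform in $v^\perp$. The tail bound for coordinates on a sphere gives
$$\|y\|_\infty\le\zeta K\min\big(\sqrt q,\ C\sqrt{\log p}\big)=O(1).$$
Consequently $\|b_{(1)}-\beta_{(1)}\|_\infty=O(\lambda/n)=o(\beta_{\min})$, and $b$ has the signs of $\beta$.

Thus $b$ satisfies the KKT conditions, strictly on the irrelevant predictors. Since $G$ is invertible, $b$ is the unique minimizer. Increasing the weights of cells on which $b$ vanishes preserves this. □

**Proof of Theorem 1(b).** The assumption on $\beta_{\min}$ allows a choice of $\lambda$ as in Proposition 1. Set
$$D=\begin{cases}1,&d<6,\\ \lfloor d/3\rfloor,&6\le d\le3q,\\ \lfloor qe^{d/q-3}\rfloor,&\text{otherwise.}\end{cases}$$
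If $D=1$, list the Lasso alone. Otherwise list all block Lassos with $\omega\in\{1,K,\infty\}^D$ having at most $q$ finite entries. There are at most $3^D$ of them, and at most $(2eD/q)^q$ when $D\ge q$. So the list has budget $d$.

In each of the three cases,
$$q\log(p/D)\le q\log(p/u)-d+8q .$$
If $D\le p^{1-\delta/3}$, this and the assumption on $n+2d$ give $n\ge(2+c\delta/2)\,q\log w$ for large $p$. If $D$ is larger, reduce it to $\lfloor p^{1-\delta/3}\rfloor$. This shortens the list, and $n\ge\delta q\log p\ge\frac52q\log w$ for large $p$.

In both cases $w\ge p^{\delta/3}$. Proposition 1 therefore applies, with $(\delta/3,\,c\delta/2)$ in place of $(c,\delta)$ and with the corresponding $K$. □

**Proof of Theorem 2.** We use the approximate setting, with $\kappa=p^{-A}$ and $B=p$. Put $L=\log(p/D)\ge c\log p$ and $\eta=\delta/8$. Since $n\le p\log p$, with probability tending to one,
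$$\max_j\|X_j\|_2\le p,\qquad\|Y\|_2^2\le p^{2A+2},\qquad\Lambda\le(2-\delta/2)\,qL .$$
Condition on $X_{(1)}$ and $Y$ satisfying the last two bounds.

Let $\tau=\alpha p^{-2A-2}$, and round each non-zero $\lambda_l$ up to an integer power of $1+\tau$. For large $p$ this leaves at most $p^{C_2D}$ parameter vectors, where $C_2=4A+6$. The original penalty $R$ and its rounded version $\tilde R$ satisfy $R\le\tilde R\le(1+\tau)R$.

If $b$ minimizes (2.3), comparison with the origin gives $R_\pi(b)\le\|Y\|_2^2/2$. Hence, for every $\theta$,
$$\tilde R_\pi(\theta)\ge R_\pi(b)+r^TX(\theta-b)\ge\tilde R_\pi(b)+r^TX(\theta-b)-\alpha .$$
So $b$ is $\alpha$-optimal for one of the rounded programs.

Let $A'=\lceil32C_2/(c\delta)\rceil$, $c_0=\eta/A'$, and $h=A'D\le\eta q$. Take $J$ to be the set of all irrelevant predictors, and put $T^2=(2-\delta/4)L$. For large $p$,
$$\rho=\frac{(p-q)\,\bar\Phi(T+1)}{2h}\ge e^{\delta L/8-o(L)}\ge C_1e^{\delta L/16}.$$

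Any $b$ as in the theorem has at least $\eta q$ indices with $t_i\le T$, by (6). Average over $H$ and sum over signs as in the derivation of (9), using Lemma 3 in the approximate setting. For each rounded program, the probability that the column norms are at most $p$ and some such $b$ is $\alpha$-optimal is at most $2(C_1/\rho)^h$. The union bound over the rounded programs is
$$2p^{C_2D}\,p^{-c\delta h/16}\le2p^{-C_2D}\to0 .\qquad\square$$

**Proof of Theorem 3.** Fix one program. Use Lemma 2 in the exact setting, with $J=\{q+1,\dots,p\}$, $z_i=s_i$, and $m_i=m$. For each $h$-subset $H$ of the relevant predictors, $P(E)\le(h/m)^h$.

If the program has a solution as in the theorem, then by (1) the event $E$ occurs for at least a fraction $(\eta/e)^h$ of these subsets. By Markov's inequality, this has probability at most $(eh/(\eta m))^h$. Sum over the list. □
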